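\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Computing on the Edges: A Short Proof of Privacy Guarantees\\ for Distributed Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who must agree on a joint decision often have good reasons to hide their constraints, their choices and even their participation. L\'eaut\'e and Faltings showed that distributed constraint satisfaction problems can be solved with full agent, constraint and decision privacy, and partial topology privacy. We give a shorter proof of this result through a simpler algorithm. It runs ordinary dynamic programming once, with every table split into two random shares held by the ends of an edge. A single simulation argument then yields all four guarantees. We assume honest but curious agents that do not collude, public upper bounds on the number of agents and on the size of their domains, and the decisional Diffie--Hellman assumption. The algorithm fails only if two long random strings coincide.
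\end{abstract}

\section{Introduction}

Several companies that schedule meetings with one another face a \emph{Distributed Constraint Satisfaction Problem (DisCSP)}. Each would like a consistent schedule, and each has four things to hide from those not concerned: that it takes part, whom it meets, when it is available, and which times it ends up with. \citet{LF} call these \emph{agent}, \emph{topology}, \emph{constraint} and \emph{decision privacy}. Their main result (their Theorems~12--16) is that a complete algorithm can protect the first, third and fourth fully, and the second in part, without third parties and with messages between neighbors only.

Their algorithm, P$^2$-DPOP$^+$, builds on DPOP \citep{PF}, which passes feasibility tables up a tree and decisions down it. Two obstacles make the construction long. First, the downward pass discloses decisions. It is therefore dropped, and every variable becomes the root in turn, which calls for unique identifiers, a compound key, a secret shuffle and collaborative decryption. Second, two encrypted tables cannot be joined. The tree is therefore flattened into a line, which calls for a routing protocol. Each component is then checked against each type of privacy.

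Both obstacles disappear if a DPOP message is never sent, but is \emph{shared} between its sender and its recipient. Two neighbors can compute any function of what they share, and an agent can move shared bits from one of its edges to another without seeing them. This is enough to run both passes of DPOP on one tree. Apart from the construction of the tree and its own output, all that an agent then receives is random or encrypted under another agent's key.

We call the resulting algorithm \emph{E-DPOP}. We use it to prove that the guarantees above are achievable; we do not re-analyze the code of P$^2$-DPOP$^+$. As in the original result, the agents are honest but curious and do not collude, ElGamal encryption is assumed secure, and random names must not clash. Upper bounds on the number of agents and on their domain sizes are public.

Section~\ref{sec:prelim} sets out the model and reviews earlier work. Section~\ref{sec:edges} shows how to compute with shared bits. Section~\ref{sec:algo} describes E-DPOP and proves its properties. The only cryptographic result used without proof is the semantic security of ElGamal encryption (Appendix~\ref{sec:elgamal}).

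\section{Preliminaries}
\label{sec:prelim}

We recall the problem (Section~\ref{sec:discsp}) and then the privacy requirements (Section~\ref{sec:privacy}).

\subsection{Distributed Constraint Satisfaction}
\label{sec:discsp}

\begin{definition}[DisCSP]
A DisCSP consists of variables with finite domains, each owned by one of $n$ agents, and of constraints of any arity on these variables. A \emph{solution} is an assignment to all variables that satisfies all constraints.
\end{definition}

Two agents are \emph{neighbors} if they share a constraint. This defines a graph $G$ with $m$ edges, which is the usual constraint graph when each agent owns one variable. Components are solved separately, and an isolated agent needs no protocol, so we take $G$ connected and $n\ge2$. Neighbors communicate over secure FIFO channels. An agent's \emph{input} consists of its variables, the constraints involving them, and the variables, domains and owners that appear in those constraints. Its \emph{output} is its own part of a solution, or the word ``infeasible''.

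Every input also contains a security parameter $\kappa$ and two public bounds: $N\ge n$, and $D\ge2$ on the number of joint assignments to any one agent's variables. Each agent numbers its assignments by elements of $[D]=\{0,\dots,D-1\}$. Both bounds are available to P$^2$-DPOP$^+$. Its domains are padded to a common size $d$, and its main procedure requires a bound $n^+$ on the number of variables, which preliminary protocols supply along with a tree and identifiers. One may take $N=n^+$, with $D=d$ for single-variable agents and $D=d^N$ at worst. We assume no tree, identifiers or leader.

\subsection{Privacy in DisCSPs}
\label{sec:privacy}

\subsubsection{Privacy Definitions}

Agents follow the protocol, and each tries on its own to draw conclusions from its \emph{view}: its input, its random choices, and the sequence of messages received on each channel. As in the original proofs, arrival times are not modeled.

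\begin{definition}[after \citealp{LF}]
\label{def:privacy}
What an agent can infer from its input and output is \emph{semi-private}. Apart from such information, an algorithm protects
\begin{itemize}
\item \emph{agent privacy} if agents neither contact nor identify non-neighbors;
\item \emph{topology privacy} if no agent discovers a node, edge or cycle that it is not part of;
\item \emph{constraint privacy} if no agent discovers the contents of a constraint that it is not part of;
\item \emph{decision privacy} if no agent discovers a value chosen by another agent.
\end{itemize}
\end{definition}

Evidence that some anonymous agent exists is counted as a leak of topology. This is also the reading under which P$^2$-DPOP$^+$, which discloses the number of variables, has full agent privacy.

We prove privacy by simulation \citep{Gol}. If a view can be imitated from certain data, then it reveals no more than these data. Throughout, \emph{indistinguishable} means computationally indistinguishable, for executions of length polynomial in $\kappa$.

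\subsubsection{Previous Work}

\paragraph{Private Constraint Reasoning}
From \citet{LF} we keep the election by largest random score, the depth-first traversal, and the use of one codename per edge. Randomizing the choice of the solution, so that it does not expose rejected candidates, goes back to \citet{Sil}. The closest precedent for our approach is P-Max-Sum \citep{TGZ}, which splits the messages of Max-Sum into shares and combines them under homomorphic encryption. Max-Sum is incomplete, however, and P-Max-Sum calls on a trusted coordinator to obtain agent privacy. The complete algorithms P-SyncBB \citep{GT} and PC-SyncBB \citep{TGY} do not offer agent privacy.

\paragraph{Secure Computation on Hidden Networks}
Evaluating a circuit on XOR shares is the method of \citet{GMW}. Letting a node's neighbors hold its state for it is the idea behind the topology-hiding protocols of \citet{MOR} and \citet{HMTZ}, and \citet{BBKM} build such protocols from two-party computation. Our key blinding is a special case of the key layering of \citet{AM}.

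\citet{ALM} obtain topology-hiding computation on all graphs, even against coalitions. Applying their theorem to exhaustive search gives another route to private DisCSP solving. That route rests on a random-walk broadcast protocol and on general multiparty computation, and its cost is exponential in the number of variables. We use none of these theorems. Our contribution is to reduce the ideas above to two small operations, and to show that they suffice for the whole problem.

\section{Computing on the Edges}
\label{sec:edges}

A bit $b$ \emph{lives on} the edge $xy$ if $x$ holds a share $b_x$ and $y$ holds a share $b_y$ with $b=b_x\oplus b_y$.

At the start, every agent $z$ sends an ElGamal public key $K_z$ to its neighbors. We write $E_z(b)$ for an encryption of $b$ under $K_z$. Without the private key, one can XOR a known bit into a ciphertext, \emph{refresh} it into an independent encryption of the same bit, and convert it between the keys $K_z$ and $K_zg^s$ if one knows $s$ (Appendix~\ref{sec:elgamal}).

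\subsection{Offering and Loading Bits}

\begin{description}
\item[Offer.] A bit $b$ living on $xy$ is offered to $x$, who secretly \emph{addresses} it to one of its edges $xz$, where $z=y$ is allowed. Agent $x$ sends $y$ the key $K_zg^s$ for a fresh random $s$, and $y$ returns a fresh encryption of $b_y$ under this key. Agent $x$ converts it to the key $K_z$ and XORs in $b_x$. It now holds $E_z(b)$.

\item[Load.] Agent $x$ secretly selects a ciphertext $E_z(b)$, which it has obtained from an offer or made from a bit that it knows. It draws a fresh random \emph{mask} $\rho\in\{0,1\}$, keeps $\rho$ as its share, and sends $z$ a refreshed $E_z(b\oplus\rho)$. Agent $z$ decrypts this to get its share. Now $b$ lives on $xz$.
\end{description}

An offered bit may be loaded many times or not at all. To \emph{open} a bit living on $xy$ to $x$, agent $y$ simply sends its share.

\begin{lemma}
\label{lem:circuit}
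The ends of an edge can evaluate any Boolean circuit known to both on bits living on that edge, with $O(1)$ offers and loads per gate. The results live on the same edge.
\end{lemma}

\begin{proof}
For NOT, one end flips its share. For XOR, each end XORs its shares. For AND, use $\alpha\beta=\alpha_x\beta\oplus\alpha_y\beta$. The bit $\beta$ is offered to $x$, addressed to the same edge, and $x$ loads $\beta$ if $\alpha_x=1$ and the constant $0$ otherwise. This produces $\alpha_x\beta$, and $y$ produces $\alpha_y\beta$ in the same way.
\end{proof}

In particular, an edge can make a \emph{secret draw} from $\mathbb Z_k$: each end loads a uniform element, and a circuit adds the two. The sum is uniform, and independent of either summand taken alone.

\subsection{Privacy Properties}

Consider a protocol made of cleartext messages, offers, loads, circuit evaluations and openings, which each edge performs one at a time, in an order known to both ends. An agent's \emph{record} consists of its input, its random choices other than keys and the coins of offers and loads, the cleartext messages it receives, and the bits opened to it. We require that the record determine which steps the agent takes, so that shares are used only inside the steps.

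The \emph{clear run} is the same execution with true bits in place of shared bits and with circuits evaluated directly. By Lemma~\ref{lem:circuit}, it gives every agent the same record as the real execution, whatever the keys and masks.

\begin{lemma}
\label{lem:sim}
Assume that ElGamal encryption is semantically secure. There is an efficient simulator that, for every clear run and every agent $a$, turns $a$'s record into a view indistinguishable from $a$'s real view.
\end{lemma}

\begin{proof}
The simulator runs $a$'s program on the record, with a fresh key and fresh coins for offers and loads. It supplies the incoming messages that are not in the record as follows.
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
 & real message & simulated message\\
\hline\hline
1 & a public key $K_z$, or a blinded key $K_zg^s$ & a uniform group element\\
2 & in an offer to $a$, an encrypted share & an encryption of $0$ under the same key\\
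3 & in a neighbor's load, $E_a(b\oplus\rho)$ & $E_a$ of a uniform bit\\
4 & in an opening to $a$, the other share & the opened bit $\oplus$ $a$'s share\\
\hline
\end{tabular}
\end{center}

Fix the clear run. Decryption never errs, so the masks alone determine all shares in the network. The real view can therefore be sampled by first drawing the masks, and then producing each message of types 1--3 with fresh randomness. This is exact, because every blinding exponent is new and every ciphertext sent is fresh or refreshed. It uses no private key other than $a$'s. Types 1 and 4 are already as in the simulation.

A message of type 2 is encrypted under $K_zg^s$ for a neighbor $z\ne a$, and can be made from an encryption under $K_z$ and from $s$. By semantic security, we may replace these plaintexts by $0$, one at a time.

The view now depends on the masks only through one bit per load on $a$'s edges. That bit is $\rho$ if $a$ is loading, and $b\oplus\rho$ if a neighbor is. List all loads in the network in an order in which they can be executed. In each of them, $b$ is determined by earlier masks and $\rho$ is fresh. These bits are therefore independent and uniform, as in the simulation.
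\end{proof}

\section{E-DPOP: Full Agent, Constraint and Decision Privacy on One Tree}
\label{sec:algo}

It remains to write DPOP as a protocol of this kind whose records contain very little. Whenever an agent has something to do for each neighbor or child, it does it exactly $N$ times, with dummies for the surplus. This hides its degree.

\subsection{Building the Tree}

\paragraph{Electing an Edge}
Every edge secretly draws a $\kappa$-bit \emph{ticket}, which is its initial \emph{score}. Then $N$ rounds follow, each with three stages.
\begin{enumerate}
\item The score of every edge is offered $N$ times to each end, which addresses at least one of these offers to each of its edges.
\item Every agent loads $N$ numbers on each of its edges: the scores of all its edges, padded with zeros.
\item Every edge takes the largest of its $2N$ numbers as its new score.
\end{enumerate}
Finally, every edge tests whether its score equals its ticket, and opens this one bit to both ends. The largest ticket spreads to adjacent edges in each round, so it has reached all edges. If the tickets are distinct, exactly one edge passes the test. Its ends toss a coin to decide which of them is the root $r$.

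\paragraph{Depth-First Traversal}
A token starts at $r$. Its holder picks at random one of its edges that the token has not crossed, except that $r$ begins with the elected edge. It gives this edge a random $\kappa$-bit \emph{name}, and sends the token and the name across. A recipient that has held the token before returns it at once. Any other recipient becomes a child of the sender and continues the traversal. As in every depth-first tree, each edge of $G$ then joins an ancestor to a descendant.

The \emph{separator} $S_x$ is the set of edges with exactly one end in the subtree of $x$. It is the symmetric difference of $x$'s own set of edges and the separators of its children. When $x$ has no unused edge left, it returns the token to its parent with the sorted names of $S_x$. The \emph{work edge} of $x$ is the edge to its parent. For the root it is the elected edge, and $S_r=\emptyset$. Thus both ends of $x$'s work edge know $S_x$ by name.

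\subsection{Propagating Feasibility Values and Decisions}

Let $e$ be an edge from an ancestor $u$ to a descendant $z$. For an assignment $v$ of $u$, let $v|_e$ be its restriction to the variables that occur in constraints shared with $z$. Both ends know these variables, and number their assignments in the same way within $[D]$. If $u$ owns one variable, then $v|_e$ is just $v$.

The agents in a constraint are pairwise neighbors, so they lie on one branch, and we make the lowest of them responsible for it. For $\sigma\in[D]^{S_x}$ and $v\in[D]$, let $c_x(\sigma,v)$ be $1$ if all constraints for which $x$ is responsible hold when $x$ takes the assignment $v$ and reads its ancestors' values from $\sigma$ on its own edges. Let it be $0$ otherwise, including when one of the numbers read stands for no assignment. For such a $v$, we set $v|_e=0$.

If $y$ is a child of $x$, then every edge of $S_y$ either belongs to $S_x$ or has $x$ as its upper end. We define $\pi_y(\sigma,v)\in[D]^{S_y}$ to give an edge $e$ the value $\sigma(e)$ in the first case and $v|_e$ in the second. DPOP's recurrence is then
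\begin{equation}
\label{eq:dp}
t_x(\sigma,v)=c_x(\sigma,v)\wedge\bigwedge_{y\text{ child of }x}f_y\big(\pi_y(\sigma,v)\big),
\qquad
f_x(\sigma)=\bigvee_{v\in[D]}t_x(\sigma,v).
\end{equation}

Algorithm~\ref{alg:main} evaluates it with the tables $t_x$ and $f_x$ living on $x$'s work edge. The key point is that $c_x$ and the maps $\pi_y$ affect only \emph{which} ciphertexts $x$ loads. The number of loads and the circuits evaluated for $x$ depend only on $N$, $D$ and $|S_x|$, which both ends know. The protocol is therefore of the kind covered by Lemma~\ref{lem:sim}.

\begin{algorithm}[ht]
\caption{The two passes of E-DPOP, for agent $x$ with work edge $W$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE For each child $y$, the table $f_y$ is offered to $x$, addressed to $W$
\FOR{each $\sigma\in[D]^{S_x}$ and $v\in[D]$}
\STATE $x$ loads $N$ bits on $W$: the conjuncts of $t_x(\sigma,v)$ in (\ref{eq:dp}), padded with ones \label{l:load}
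\ENDFOR
\STATE $W$ computes the tables $t_x$ and $f_x$ \label{l:tables}
\STATE The single bit $f_r$ is opened to $r$ and passed down the tree in cleartext; if it is $0$, then $x$ outputs ``infeasible'' and stops
\medskip
\STATE Wait until the parent has loaded $\sigma_x\in[D]^{S_x}$ on $W$ (the root's $\sigma_r$ is empty)
\STATE $W$ secretly draws $s_x\in\mathbb Z_D$
\STATE $W$ computes the first $v_x$ among $s_x,s_x+1,\dots\pmod D$ with $t_x(\sigma_x,v_x)=1$ \label{l:pick}
\STATE $v_x$ is opened to $x$, which outputs it
\STATE $\sigma_x$ is offered $N$ times to $x$, which addresses one offer to each child's edge and the rest to $W$ \label{l:offer}
\STATE For each child $y$, agent $x$ loads $\sigma_y=\pi_y(\sigma_x,v_x)$ on $xy$; each coordinate is either an offered coordinate of $\sigma_x$ or a value $v_x|_e$ that $x$ knows
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Properties}

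A \emph{clash} occurs if two edges get the same ticket or the same name. This has probability at most $m^22^{-\kappa}$. All statements below are in the model of Section~\ref{sec:prelim} and are conditioned on there being no clash.

\subsubsection{Completeness and Complexity}

\begin{theorem}
\label{thm:complete}
E-DPOP terminates. It returns a solution if there is one, and reports infeasibility otherwise. Whatever the tree, each solution is returned with probability at least $D^{-n}$.
\end{theorem}

\begin{proof}
Each stage of the election waits only for the previous stage. The token crosses each edge twice. The first pass proceeds from the leaves to the root, and the second from the root to the leaves. Hence the algorithm terminates.

We claim that $f_x(\sigma)=1$ exactly when the agents in $x$'s subtree have assignments satisfying all constraints for which they are responsible, with values from outside the subtree read from $\sigma$. Once $\sigma$ and $x$'s assignment are fixed, the subtrees of its children can be treated independently, since no edge joins two of them. So the claim follows from (\ref{eq:dp}) by induction from the leaves. In particular, $f_r=1$ exactly when a solution exists.

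Suppose that $f_r=1$. If $f_x(\sigma_x)=1$, then line~\ref{l:pick} finds a value, and (\ref{eq:dp}) gives $c_x(\sigma_x,v_x)=1$ and $f_y(\sigma_y)=1$ for every child $y$. By induction from the root, this holds at every agent. By the definition of $\pi_y$, we also have $\sigma_x(e)=v_u|_e$, where $u$ is the upper end of $e$. So the outputs satisfy every constraint.

Finally, fix a solution. With probability $D^{-n}$, each $s_x$ equals $x$'s part of it. In that event the same induction, together with the claim, shows that line~\ref{l:pick} always accepts its first candidate.
\end{proof}

Let $w=\max_x|S_x|\ge1$. Lines \ref{l:load} and~\ref{l:tables} take $O(ND^{w+1})$ loads and gates per agent. This dominates the offers, and also line~\ref{l:pick}, which is a table lookup followed by a scan of $D$ bits. The election takes $O(N^2\kappa)$ operations per edge. In all, E-DPOP uses
\[
O\big(nND^{w+1}+mN^2\kappa\big)
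\]
exponentiations and transmitted group elements.

For single-variable agents, this compares with $O(n^2D^{w''})$ encryptions in the feasibility phases of P$^2$-DPOP$^+$, where $w''$ is the largest separator along its linear orderings. We pay one more factor of $D$. On the other hand, $w\le w''$ when both algorithms use the same tree, and the gap can be large: on a star, $w=1$ and $w''=n-1$. An agent with several variables is treated here through its joint domain, which can cost more than eliminating its variables one by one.

\subsubsection{What an Agent Learns}

The \emph{local trace} $L_a$ of an agent $a$ states which of its edges, if any, was elected, the order in which the token entered and left along its edges, and its children $y$ with the sizes $|S_y|$. It depends only on $G$ and on the random choices made in building the tree.

\begin{theorem}
\label{thm:sim}
Under the decisional Diffie--Hellman assumption, the view of any agent $a$ in E-DPOP can be simulated efficiently from its input, its output and $L_a$. The simulated and real views are indistinguishable even given the whole instance, the tree and the outputs of all agents.
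\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sim}, it suffices to sample $a$'s record with its exact distribution given the instance, the tree with its traversal, and all outputs. Besides the input, the record has four parts.
\begin{enumerate}
\item \emph{The opened election bits, the coin toss and the moves of the token.} These are read from $L_a$.
\item \emph{The bit $f_r$ and the value $v_a$.} These are read from the output.
\item \emph{The summands that $a$ contributes to secret draws.} These are uniform and independent of the sums, and only the sums affect the tree and the outputs. We draw them afresh.
\item \emph{The names of $a$'s edges and of the edges in its children's separators.} Names are distinct uniform strings that affect neither the tree nor the outputs. The edges of $a$ in $S_y$ are $ay$ and those on which the token arrived while $a$ was waiting for $y$. The number of other edges in $S_y$ follows from $|S_y|$, and the separators of different children are disjoint. So $L_a$ determines where each name occurs, and we draw the names afresh. \qedhere
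\end{enumerate}
\end{proof}

\subsubsection{The Four Types of Privacy}

\begin{corollary}
\label{cor:main}
Under the decisional Diffie--Hellman assumption, E-DPOP guarantees full agent, constraint and decision privacy. It guarantees partial topology privacy: beyond its input and output, an agent $a$ learns only $L_a$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sim}, whatever $a$ infers from its view it can infer from its input, its output and $L_a$. This is the topology statement. Only neighbors communicate, and renaming the non-neighbors of $a$ does not change the distribution of this triple. This gives agent privacy.

The input and output yield only semi-private information. The trace $L_a$ is fixed before the contents of any constraint are read or any value is chosen. Nor does the rule for choosing the solution let $a$ exclude anything. Take any instance with the same graph and the same input for $a$, and any solution of it that agrees with $a$'s output. By Theorem~\ref{thm:complete}, that solution is returned together with the trace $L_a$ with positive probability. Likewise, the output ``infeasible'' is compatible with every infeasible instance that has this graph and this input. This gives constraint and decision privacy.
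\end{proof}

Theorem~\ref{thm:complete} and Corollary~\ref{cor:main} together are the announced result. To see that its topology guarantee is of the original strength, we go through $L_a$ in the case where $G$ is the constraint graph.

The moves of the token are equally visible in P$^2$-DPOP$^+$, which uses the same traversal. So is $|S_y|$, which is the number of codenames that a feasibility table gains while it crosses $y$'s subtree. Every edge that it counts either belongs to $a$ or closes a cycle through $a$. The remaining item is that the root's first child knows its parent to be the root. Its separator then gives it a lower bound on that neighbor's degree, a leak that Theorem~14 of \citet{LF} allows. That theorem also concedes the exact number of variables, and hints of other branches that arise from the linear ordering. E-DPOP has neither the iterations nor the linear ordering that cause these two leaks.

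\section{Conclusion}

Complete DisCSP solving with full agent, constraint and decision privacy needs only one run of DPOP, provided that its messages live on the edges as pairs of shares. Correctness is then the usual induction for dynamic programming, and privacy follows from one-time masks and semantic security. The argument relies on the absence of collusion, since two neighbors together can read the edge between them. It also leaves the local trace exposed. We have not implemented E-DPOP, and measuring its performance on benchmarks is left for future work.

\appendix

\section{ElGamal Encryption of Bits}
\label{sec:elgamal}

Let $g$ generate a public group of prime order $q$. A private key is a uniform $k\in\mathbb Z_q$, and the public key is $K=g^k$. A bit $b$ is encrypted as $(A,B)=(g^j,g^bK^j)$ with $j$ uniform in $\mathbb Z_q$, and is recovered from $BA^{-k}\in\{1,g\}$ \citep{ElG}. The operations of Section~\ref{sec:edges} are as follows.
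\begin{itemize}
\item The pair $(A^{-1},gB^{-1})$ encrypts $1-b$, so a known bit can be XORed in.
\item For uniform $i$, the pair $(Ag^i,BK^i)$ is a fresh encryption of $b$.
\item The pair $(A,BA^s)$ encrypts $b$ under $Kg^s$, and using $-s$ converts it back. For uniform $s$, the key $Kg^s$ is uniform and independent of $K$.
\end{itemize}
The \emph{decisional Diffie--Hellman assumption} states that, for uniform exponents, circuits of size polynomial in $\kappa$ cannot distinguish $(g^k,g^j,g^{kj})$ from $(g^k,g^j,g^i)$. It implies \emph{semantic security} \citep{TY}: given $K$, encryptions of $0$ and of $1$ are indistinguishable, because each is indistinguishable from a uniform pair.

\end{document}
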